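# Order-Free Minimax Rates for Functional Mixture Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of the conditional density in mixtures of functional linear regressions. The error density is known, the coefficient functions lie in a fixed ball of a reproducing kernel Hilbert space, and the operator formed from the reproducing and covariance kernels has eigenvalues of order $j^{-2r}$, with $r>1/2$. For $q$ components and $n$ observations, the existing rate in squared Hellinger distance is $(q/n)^{2r/(2r+1)}$. First, for Gaussian errors and sub-Gaussian predictors, we show that the minimax rate is $n^{-2r/(2r+1)}$, uniformly over $1\le q\le\infty$. Maximum likelihood attains it without any separation of the components. Second, we extend this rate to predictors with tail exponent $\alpha$ and errors with smoothness exponent $\nu$, under a compatibility condition on their tails, when $r>1/\alpha+1/\nu-1$. This threshold cannot be lowered: below it, we give models whose minimax rate over all mixtures is $n^{-1/2+o(1)}$. Third, above the threshold, we obtain a strongly consistent order estimator from a penalty with no logarithmic factor.

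## 1. Introduction

Curves and images are often used to predict a clinical outcome in a population made up of unobserved subgroups. Mixture models are a standard description of such heterogeneity (McLachlan and Peel (2000)). Since the number of subgroups is seldom known, it matters how much accuracy is lost when this number is large or is overestimated.

For a single functional linear regression, Cai and Yuan (2012) found the minimax prediction rate $n^{-2r/(2r+1)}$ in a reproducing kernel Hilbert space (RKHS). Yao, Fu and Lee (2011) introduced functional mixture regression. The work closest to ours is Wang, Liu and Zhu (2023). They gave the rate $(q/n)^{2r/(2r+1)}$ for a penalized likelihood fit with $q$ components, and a lower bound of the same form in the true order $q^*$. Their upper bound uses separated component means and the local geometry of Gassiat and van Handel (2014). It gives no information when $q$ is comparable to $n$.

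Results for Euclidean data do not remove this dependence on $q$. For arbitrary mixtures of bounded regressions in dimension $d$, Jiang and Guntuboyina (2021) proved a squared Hellinger rate of $(\log n)^{d+1}/n$. For Gaussian location mixtures with sub-Gaussian mixing laws, Wang and Li (2026) showed that maximum likelihood attains the sharp rate $(\log n)^d/n$. Both rates grow exponentially with $d$. Doss et al. (2023) obtained the rate $d/n$ for bounded Gaussian location mixtures, but with a constant that grows with the order. In our problem, neither the dimension nor the order is bounded.

Let $Y$ be a scalar response and $X\in L_2(\mathcal I)$ a predictor with $E\|X\|^2<\infty$. Let $\mathcal F$ be an RKHS on $\mathcal I$ with a square integrable kernel $K$. Fix a radius $R>0$ and a density $f_0$ on $\mathbb R$. A probability measure $G$ on $\{\beta\in\mathcal F:\|\beta\|_K\le R\}$ defines the conditional density
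$$
f_G(y|x)=\int f_0(y-\langle x,\beta\rangle)\,dG(\beta). \tag{1.1}
$$
Let $\mathcal M_\infty$ be the set of all such densities, and $\mathcal M_q$ the subset for which $G$ has at most $q$ atoms. The data $O_i=(Y_i,X_i)$, $i\le n$, are independent copies of $(Y,X)$, with true conditional density $f^*\in\mathcal M_\infty$. The loss is
$$
H^2(f,f^*)=E_X\int\Big(\sqrt{f(y|X)}-\sqrt{f^*(y|X)}\Big)^2dy. \tag{1.2}
$$

We make three contributions.

(i) For Gaussian errors and sub-Gaussian predictors, we prove that the minimax risk over $\mathcal M_q$ is of order $n^{-2r/(2r+1)}$ for every $r>1/2$, with constants free of $q$. An arbitrary mixture is thus as easy to estimate as a single regression. Maximum likelihood attains this rate however much the order is overestimated.

(ii) For a wider family of predictors and errors, described by A2 and B1 below, we prove the same rate when $r$ exceeds an explicit threshold. We show by example that the threshold is sharp.

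(iii) Above the threshold, we weaken the penalty needed for strongly consistent order estimation.

Our assumptions differ from those of Wang, Liu and Zhu (2023). We drop their separation condition and their envelope conditions relative to $f^*$. We add a tail condition on $X$, require more smoothness of $f_0$, and maximize the likelihood over a ball of known radius. Gaussian predictors with Gaussian errors, the setting of their simulations, are covered. Theorem 3 shows that neither the tail condition nor the extra smoothness can simply be omitted.

Section 2 states the results, Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Optimal rate of convergence

Let $C_X$ be the operator with kernel $E\{X(s)X(t)\}$, which is the covariance operator when $X$ is centered. Write $\|V\|_l=(E|V|^l)^{1/l}$. We use three assumptions.

**A1.** The ordered eigenvalues of $K^{1/2}C_XK^{1/2}$ satisfy $\rho_j\asymp j^{-2r}$, with $r>1/2$.

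**A2.** There are $\alpha\in(0,2]$ and $\kappa<\infty$ such that $\|\langle X,\beta\rangle\|_l\le\kappa\, l^{1/\alpha}\|\langle X,\beta\rangle\|_2$ for all $\beta\in\mathcal F$ and $l\ge2$.

**B1.** The density $f_0$ is positive and infinitely differentiable, and $\int f_0^{1-\delta_0}<\infty$ for some $\delta_0\in(0,1)$. There is $\nu\in(0,2]$ such that, for every $\delta\in(0,1/2]$ and some $C_\delta\ge1$,
$$
|f_0^{(j)}(y+t)|\le C_\delta^{\,j+1}(j!)^{1/\nu}f_0(y)^{1-\delta}e^{C_\delta|t|^\alpha}
\qquad(y,t\in\mathbb R,\ j\ge0). \tag{2.1}
$$

A predictor satisfying A2 with $\alpha=2$ is called sub-Gaussian. Gaussian processes are examples, but independent scores are not required. In B1, $\nu$ measures the smoothness of the errors, and the last factor ties their tails to those of $X$. Set
$$
\mu=\frac1\alpha+\frac1\nu-1\ \ge 0 .
$$
Gaussian errors satisfy B1 with $\alpha=\nu=2$, so that $\mu=0$; see Section 3.

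Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend on $R$, $f_0$, and the constants in the assumptions, but never on $n$, $q$, or $f^*$.

#### Minimax lower bound

The first bound is the Hellinger version of the single-component bound of Cai and Yuan (2012). We include it for completeness.

**Theorem 1.** *Under A1, A2, and B1, for all $n\ge1$ and $1\le q\le\infty$,*
$$
\inf_{\hat f}\sup_{f^*\in\mathcal M_q}EH^2(\hat f,f^*)\ge c\,n^{-2r/(2r+1)} .
$$

#### Minimax upper bound for all orders

Let $\ell_n(f)=\sum_{i=1}^n\log f(Y_i|X_i)$, and define
$$
T_n=\sup_{f\in\mathcal M_\infty}\Big\{\ell_n(f)-\ell_n(f^*)+\frac n{48}H^2(f,f^*)\Big\}.
$$
Our main result bounds this supremum, and hence the likelihood ratios of all orders at once.

**Theorem 2.** *Assume A1, A2, B1, and $r>\mu$. There is a constant $C_*$ such that, for all $n\ge1$ and $f^*\in\mathcal M_\infty$,*
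$$
ET_n\le C_*n^{1/(2r+1)},\qquad P\big(T_n>C_*n^{1/(2r+1)}\big)\le C_*n^{-2}. \tag{2.2}
$$
*Consequently, every estimator $\hat f\in\mathcal M_\infty$ with*
$$
\ell_n(\hat f)\ge\ell_n(f^*)-n^{1/(2r+1)} \tag{2.3}
$$
*satisfies $EH^2(\hat f,f^*)\le48(C_*+1)\,n^{-2r/(2r+1)}$.*

If $f^*\in\mathcal M_{q^*}$, then (2.3) holds for the maximizer of $\ell_n$ over $\mathcal M_q$, for any $q^*\le q\le\infty$. This estimator uses neither $r$ nor the law of $X$. Condition (2.3) still holds if a roughness penalty $\lambda_n\int\|\beta\|_K^2dG$ is subtracted, with $0\le\lambda_n\le R^{-2}n^{1/(2r+1)}$. Under the assumptions of Theorem 2, we therefore have
$$
\inf_{\hat f}\sup_{f^*\in\mathcal M_q}EH^2(\hat f,f^*)\asymp n^{-2r/(2r+1)}
\quad\text{uniformly in }1\le q\le\infty. \tag{2.4}
$$

This removes the factor $q^{2r/(2r+1)}$ from the upper bound of Wang, Liu and Zhu (2023). Their lower bound fixes $q^*$ and then lets its leading constant tend to zero, so it does not contradict (2.4). However, (2.4) shows that, under our assumptions, no lower bound $c(q^*/n)^{2r/(2r+1)}$ can hold with $c$ free of $q^*$.

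Covering the $q$ coefficient functions one at a time multiplies the entropy by $q$. Our proof instead uses the linearity of (1.1) in $G$. We expand a single component into finite-dimensional pieces. Some pieces are controlled by their dimension and the others by their Gaussian complexity, and neither quantity increases under mixing.

#### Sharpness of the threshold

Let $\phi_0$ denote the characteristic function of $f_0$.

**Theorem 3.**

(a) *Under A1, A2, and B1, every $\hat f\in\mathcal M_\infty$ satisfying (2.3) has $EH^2(\hat f,f^*)\le C(\log n/n)^{1/2}$ for $n\ge2$.*

(b) *Let $\alpha,\nu\in(0,2]$ and $1/2<r<\mu$. Suppose that $f_0$ is absolutely continuous, $\int|f_0'|<\infty$, and*
$$
|\phi_0(\omega)|\ge c\exp(-C|\omega|^\nu)\qquad(\omega\in\mathbb R). \tag{2.5}
$$
*Let $X=V^{1/\alpha-1/2}X_0$, where $X_0$ is a centered Gaussian process satisfying A1 and $V$ is an independent standard exponential variable. Then $X$ satisfies A1 and A2. For every $\delta>0$ and all large $n$,*
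$$
\inf_{\hat f}\sup_{f^*\in\mathcal M_q}EH^2(\hat f,f^*)\ge n^{-1/2-\delta}
\qquad\text{for all }q\ge\sqrt n .
$$

For this predictor and errors satisfying both B1 and (2.5), the minimax exponent over $\mathcal M_\infty$ is therefore $1/2$ when $1/2<r<\mu$, and $2r/(2r+1)$ when $r>\max(1/2,\mu)$.

Part (b) does not assume B1. Taking $\nu=2$ and $\alpha$ small shows that (2.4) can fail for Gaussian errors, even when $X$ has all moments. Taking $\alpha=2$ and $\nu$ small shows that it can fail for Gaussian predictors when $|\phi_0|$ decays polynomially.

### 2.2. Consistent order estimation

Suppose that $f^*$ is a finite mixture. Let $q^*$ be the smallest $q$ such that $H(f,f^*)=0$ for some $f\in\mathcal M_q$. Let $\hat q_n$ be the smallest maximizer, over all integers $q\ge1$, of
$$
\sup_{f\in\mathcal M_q}\ell_n(f)-\mathrm{pen}_n(q).
$$
As in Gassiat and van Handel (2013), no upper bound on the order is imposed.

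**Theorem 4.** *Assume A1, A2, B1, and $r>\mu$. Let $\mathrm{pen}_n(q)\ge0$ be nondecreasing in $q$, and suppose that, for each $q$,*
$$
\frac{\mathrm{pen}_n(q)}n\to0,\qquad
\liminf_{n\to\infty}\frac{\mathrm{pen}_n(q+1)-\mathrm{pen}_n(q)}{n^{1/(2r+1)}}>C_* .
$$
*Then $\hat q_n\to q^*$ almost surely.*

This covers the penalty $cq^{2r/(2r+1)}n^{1/(2r+1)}\log n$ of Wang, Liu and Zhu (2023). It also covers $2C_*q\,n^{1/(2r+1)}$, which has no logarithm. The penalty may even be bounded in $q$: one can take $a_n(1-1/q)n^{1/(2r+1)}$, with $a_n\to\infty$ arbitrarily slowly.

## 3. Examples

The following error distributions satisfy B1. The last column gives the range of $r$ in which (2.4) follows.

| Errors | $\nu$ | Permitted $\alpha$ | Range of $r$ |
|---|---|---|---|
| Gaussian | $2$ | $2$ | $r>1/2$ |
| Logistic | $1$ | $[1,2]$ | $r>1/\alpha$ |
| Student's $t$ | $1$ | $(0,2]$ | $r>1/\alpha$ |
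| Symmetric stable of index $\nu<2$ | $\nu$ | $(0,2]$ | $r>\max(1/2,\mu)$ |

The integrability condition in B1 is clear in each case, so we check (2.1).

For the standard Gaussian density and complex $z$ with $|z|=\sqrt j$,
$$
|f_0(y+t+z)|\le f_0(y)e^{|y||t+z|+|t+z|^2/2}\le f_0(y)^{1-\delta}e^{C_\delta(t^2+j)} .
$$
Cauchy's estimate gives (2.1), because $j!\,j^{-j/2}\le(j!)^{1/2}$.

For $z$ in a small fixed disk, $|f_0(y+t+z)|/f_0(y)$ is at most $Ce^{C|t|}$ for the logistic density and at most $C(1+|t|)^C$ for Student's $t$. Cauchy's estimate applies again.

In the stable case, $\phi_0(\omega)=e^{-|\omega|^\nu}$ and $f_0(y)\asymp(1+|y|)^{-1-\nu}$. For $j\ge3$, the inversion formula and three integrations by parts give $|f_0^{(j)}(y)|\le C^j(j!)^{1/\nu}(1+|y|)^{-3}$. The first two derivatives at $y$ are at most $C\sup_{[y,y+1]}(f_0+|f_0'''|)$ in absolute value. Now (2.1) follows from $(1+|y+t|)^{-1}\le(1+|t|)/(1+|y|)$.

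The Gaussian, logistic, and stable densities also satisfy (2.5). In particular, the stable family shows that the threshold is sharp for every $\alpha\in(0,2]$ and $\nu\in(0,2)$ with $\mu>1/2$.

## 4. Conclusion

When the predictor has light enough tails and the errors are smooth enough, the number of components does not affect the minimax rate for the conditional density. Order selection is then useful for interpretation, but it is not needed for optimal estimation.

We have not determined the rate at $r=\mu$. Gaussian errors with $\alpha<2$ fall outside B1, so our upper bounds do not cover them. We also treat $R$ and $f_0$ as known, and we do not address the cost of computing an estimator that satisfies (2.3).

## Appendix: Technical Lemmas and Proofs of Theorems

### A.1. Technical lemmas

Let $\varphi_j$ be the orthonormal eigenfunctions corresponding to $\rho_j$, and put $Z_j=R\langle K^{1/2}X,\varphi_j\rangle$. Let $|\cdot|$ and $B$ denote the norm and unit ball of $\ell_2$. Since $\mathcal F=K^{1/2}L_2$, the regression functions in (1.1) are, almost surely, the variables
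$$
\eta_g=\sum_jZ_jg_j,\qquad g\in B .
$$
We write $g_{\le J}$ and $g_{>J}$ for coordinate projections. By A1, A2, and Minkowski's inequality in $L_{l/2}$, for $l\ge2$ and $J\ge0$,
$$
\|\eta_g\|_l\le Cl^{1/\alpha}\Big(\sum_jj^{-2r}g_j^2\Big)^{1/2},\qquad
\big\||Z_{>J}|\big\|_l\le Cl^{1/\alpha}(J+1)^{1/2-r}. \tag{A.1}
$$
If $\|V\|_l\le\theta l^{1/\alpha}$ for all $l\ge2$, then expanding the exponential gives
$$
E\exp\{c(|V|/\theta)^\alpha\}\le2. \tag{A.2}
$$

Let $P$ be the law of $(Y,X)$ under $f^*$, and write $Pv=\int v\,dP$. For independent standard normal variables $\gamma_i$, independent of the data, set
$$
\Gamma_n(\mathcal D)=E\sup_{v\in\mathcal D}\Big|\sum_{i=1}^n\gamma_iv(O_i)\Big| .
$$
This quantity is unchanged when $\mathcal D$ is replaced by its convex hull. We use symmetrization, the contraction principle, the Sudakov–Fernique comparison, Sudakov's minoration, and Gaussian concentration in their standard forms (Ledoux and Talagrand (1991)). A subset of a $D$-dimensional Euclidean ball of radius $\sigma$ contains a $\delta$-net with at most $(1+2\sigma/\delta)^D$ points.

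Finally, fix the following constants, which depend only on $r$:
$$
\max\big(\tfrac12,r-\tfrac12\big)<s<r,\qquad
1<\lambda<\frac s{r-1/2},\qquad
\tau=\frac{s-1/2}{2\lambda},\qquad
p=(2r+1)\max\big(3,\tfrac1\tau\big).
$$

The first lemma covers $B$ by finitely many sets on which likelihood ratios have high moments.

**Lemma 1.** *Assume A1, A2, and B1. There are integers $J_0,N\le C$, points $g_1,\dots,g_N\in B$, and a function $W$ of $(Y,X)$ with $\|W^2\|_{4p}\le C$, such that the following holds. Put*
$$
\mathcal A=\{h:|h_{\le J_0}|\le J_0^{-r},\ |h_{>J_0}|\le1\},\qquad
\Delta=\sup_{h\in\mathcal A}|\eta_h|,\qquad
\Psi_a(t)=W\,\frac{f_0(Y-\eta_{g_a}-t)}{f_0(Y-\eta_{g_a})}.
$$
*Then $B\subset\bigcup_a(g_a+\mathcal A)$ and, for $|t|\le\Delta$ and $j\ge1$,*
$$
1\le\Psi_a(t)\le W^2,\qquad|\Psi_a^{(j)}(t)|\le C^j(j!)^{1/\nu}W^2. \tag{A.3}
$$

*Proof.* Every unit interval contains a point where $f_0\le1$, so (2.1) shows that $f_0$ is bounded. Write $Y=\eta_{g^*}+\varepsilon$, where $g^*\in B$ is random and $\varepsilon\sim f_0$ is independent of $Z$. Let $U=\max\{1,\sup_{g\in B}1/f_0(Y-\eta_g)\}$. Apply (2.1) with $j=0$, $\delta=1/2$, $y=Y-\eta_g$, and $y+t=\varepsilon$. Since $|t|\le2|Z|$, we get
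$$
U\le Cf_0(\varepsilon)^{-2}\exp(C|Z|^\alpha).
$$
By B1, (A.1), and (A.2), $EU^{c_0}\le C$ for some constant $c_0>0$.

Fix $\delta\in(0,1/2]$ with $32p\delta\le c_0$, and set
$$
W=C_\delta^2\,U^{2\delta}\exp(2C_\delta\Delta^\alpha).
$$
As $\Delta\le J_0^{-r}|Z|+|Z_{>J_0}|$, we have $\|\Delta\|_l\le Cl^{1/\alpha}J_0^{1/2-r}$, with $C$ free of $J_0$. By (A.2), we can choose $J_0$ so that $E\exp(32pC_\delta\Delta^\alpha)\le2$. The Cauchy–Schwarz inequality then gives $EW^{8p}\le C$.

Let $\{g_a\}$ be a $J_0^{-r}$-net of the unit ball in the first $J_0$ coordinates. This gives the covering. Put $y=Y-\eta_{g_a}$. For $|t|\le\Delta$ and $j\ge0$, (2.1) gives $|f_0^{(j)}(y-t)|/f_0(y)\le C_\delta^j(j!)^{1/\nu}W$, which proves the upper bounds in (A.3). Exchanging the roles of $y$ and $y-t$ gives $\{f_0(y-t)/f_0(y)\}^{1-\delta}\ge W^{-1/2}$. Since $W\ge1$ and $\delta\le1/2$, it follows that $\Psi_a(t)\ge1$. ∎

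The set $\mathcal A$ lies in $2B$, and it is preserved when coordinates are multiplied by numbers in $[0,1]$. In Lemmas 2 and 4, $\Psi$ denotes any one of the $\Psi_a$.

The next proof uses localization and sparse Taylor expansion, an idea of Cohen and DeVore (2016) for widths of holomorphic images; see also Li and Zhang (2026). Here the map need not be holomorphic, and we refine the localization as the degree grows. This is the only step that needs $r>\mu$.

**Lemma 2.** *Assume A1, A2, B1, and $r>\mu$. For each integer $k\ge0$, there is a linear space $V_k\subset L_{2p}(P)$ with $\dim V_k\le C2^k$ and*
$$
\sup_{h\in\mathcal A}\ \inf_{v\in V_k}\|\Psi'(\eta_h)-v\|_{2p}\le C2^{-ks}.
$$

*Proof.* Choose $s<s_1<s_2<r$. Put $L=\lceil ks\rceil+1$ and $J=\lceil C_0L^{\mu/r}\rceil$, with $C_0$ chosen below. Take a $J^{-r}$-net of $\{h\in\mathcal A:h_{>J}=0\}$ with at most $(5J^r)^J$ points. Given $h\in\mathcal A$, let $h^0$ be a net point nearest to $h_{\le J}$.

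Call $\{1,\dots,J\}$ block $0$, and call $(2^{b-1}J,2^bJ]$ block $b$ for $b\ge1$. Write $h-h^0=\sum_{b\ge0}x_b$, with $x_b$ supported on block $b$. By (A.1), $\|\eta_{x_b}\|_l\le Cl^{1/\alpha}(2^bJ)^{-r}$ for all $b\ge0$. For $1\le j\le L$, Hölder's inequality and (A.3) give
$$
\Big\|\sup_{|t|\le\Delta}\frac{|\Psi^{(j+1)}(t)|}{j!}\prod_{i=1}^j\eta_{x_{b_i}}\Big\|_{2p}
\le C^jj^{j(1/\nu-1)}\prod_{i=1}^j\|\eta_{x_{b_i}}\|_{4pj}
\le(C_1j^\mu J^{-r})^j\,2^{-r\sum_ib_i}, \tag{A.4}
$$
where $C_1$ is free of $C_0$. Since $\mu\ge0$, we have $C_1j^\mu J^{-r}\le\theta:=C_1C_0^{-r}$. Choose $C_0$ so that $2\theta\sum_{b\ge0}2^{-(r-s_2)b}\le1/2$.

Expand $\Psi'(\eta_h)$ around $\eta_{h^0}$ to degree $L-1$, with a Lagrange remainder of degree $L$. Then expand each power of $\sum_b\eta_{x_b}$. Give the term indexed by $(b_1,\dots,b_j)$ the weight $\sum_i(1+s_2b_i)$, and discard all terms of weight at least $L$. These include the whole remainder. By (A.4), the norms of the discarded terms sum to at most
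$$
2^{-L}\sum_{j\ge1}\Big(2\theta\sum_{b\ge0}2^{-(r-s_2)b}\Big)^j\le2^{-L}\le 2^{-ks}.
$$

The retained terms are linear combinations of products of $\Psi^{(j+1)}(\eta_{h^0})$ with a monomial in $Z$ of degree $j$. If each variable in block $b$ has weight $1+s_2b$, these monomials have weight below $L$. Summing $2^{(L-\text{weight})/s_1}$ over all monomials bounds their number by
$$
2^{L/s_1}\prod_{b\ge0}\big(1-2^{-(1+s_2b)/s_1}\big)^{-2^bJ}\le2^{L/s_1}e^{CJ},
$$
where we used $s_2>s_1$. Let $V_k$ be the span of these products over all net points $h^0$. Since $\mu<r$, we have $J\log J=o(L)$. Hence $\dim V_k\le2^{L/s_1+o(L)}\le C2^k$. ∎

**Lemma 3.** *Let $\mathcal D$ lie in a $D$-dimensional subspace of $L_p(P)$.*

(a) *If $\|v\|_2\le\sigma$ on $\mathcal D$, then $\Gamma_n(\mathcal D)\le\sigma\sqrt{nD}$.*

(b) *If $\|v\|_p\le\sigma$ on $\mathcal D$ and $\log(2\,\#\mathcal D)\le d$, then $\Gamma_n(\mathcal D)\le C\sigma\big(\sqrt{nd}+d\sqrt D\,n^{1/p}\big)$.*

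*Proof.* For (a), expand in an orthonormal basis and use the Cauchy–Schwarz inequality.

For (b), we use two published results. By Lewis (1978), the subspace has a basis $v_1,\dots,v_D$ such that $F=(\sum_jv_j^2)^{1/2}$ satisfies $P(F^{p-2}v_iv_j)=D^{-1}1\{i=j\}$. In particular, $\|F\|_p=1$. If $v=\sum_jt_jv_j\in\mathcal D$, then $|t|^2=D\,P(F^{p-2}v^2)\le D\sigma^2$. Thus $|v|\le\sigma\sqrt D\,F$.

Next, for independent centered vectors $(\xi_{ij})_{j\le M}$, $M\ge2$, Lemma 8 of Chernozhukov, Chetverikov and Kato (2015) states that
$$
E\max_j\Big|\sum_i\xi_{ij}\Big|\le C\Big(\max_j\sum_iE\xi_{ij}^2\Big)^{1/2}\sqrt{\log M}+C\big\|\max_{i,j}|\xi_{ij}|\big\|_2\log M .
$$
Apply this to the variables $\pm\gamma_iv(O_i)$, and use $\|\max_i|\gamma_i|F(O_i)\|_2\le Cn^{1/p}$. ∎

Lemma 2 only gives an exponent $s<r$. The next lemma recovers the exact exponent $r$ for the whole convex hull. Splitting a convex hull into hulls of finite sets at different scales is a familiar device; see Carl, Kyrezi and Pajor (1999).

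**Lemma 4.** *Assume A1, A2, B1, and $r>\mu$. Let $\mathcal U$ be a countable subset of the convex hull of $\{\Psi(\eta_h):h\in\mathcal A\}$. For every $m\ge1$, $\mathcal U$ has a partition into at most $e^{Cm}$ cells with the following property. The set $\mathcal D$ of all differences between two members of a common cell satisfies*
$$
\sup_{v\in\mathcal D}\|v\|_2\le m^{-r},\qquad
\Gamma_n(\mathcal D)\le C\big(\sqrt n\,m^{1/2-r}+n^{1/p}m^{1-\tau}\big)\quad\text{for all }n. \tag{A.5}
$$

*Proof.* **Step 1: decomposition.** Write $h=\sum_{b\ge0}h_b$, where $h_b$ is now supported on $[2^b,2^{b+1})$. Put $x_b(t)=h_0+\dots+h_{b-1}+th_b$. For $t\in[0,1]$, this point lies in $\mathcal A_b$, the set of elements of $\mathcal A$ supported on $[1,2^{b+1})$. Telescoping gives
$$
\Psi(\eta_h)=\Psi(0)+\sum_{b\ge0}\eta_{h_b}\int_0^1\Psi'(\eta_{x_b(t)})\,dt. \tag{A.6}
$$

By (A.1) and (A.3), $\|\Psi'(\eta_x)-\Psi'(\eta_{x'})\|_{2p}\le C|x-x'|$ on $\mathcal A$. Round $x\in\mathcal A_b$ to the nearest point of a $2^{-ks}$-net of $\mathcal A_b$, breaking ties by a fixed ordering. Let $A_{bk}(x)\in V_k$ be the approximation given by Lemma 2 at that net point. Then
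$$
\|A_{bk}(x)-\Psi'(\eta_x)\|_{2p}\le C2^{-ks}.
$$
Set $A_{b,-1}=0$ and $V_{-1}=\{0\}$. The increments $A_{bk}(x)-A_{b,k-1}(x)$ sum over $k\ge0$ to $\Psi'(\eta_x)$. They form a set $\mathcal E_{bk}\subset V_k+V_{k-1}$ with at most $\exp\{C(k+1)2^b\}$ elements, each of $L_{2p}$ norm at most $C2^{-ks}$.

Let $\mathcal N_b$ be a $1/2$-net, with at most $5^{2^b}$ points, of the unit ball in the coordinates $[2^b,2^{b+1})$. Its convex hull contains the ball of radius $1/2$, so $h_b\in4\,\mathrm{conv}(\mathcal N_b)$. Define
$$
\mathcal T_{bk}=\{4\eta_xe:x\in\mathcal N_b,\ e\in\mathcal E_{bk}\}.
$$
This set satisfies the hypotheses of Lemma 3 with
$$
D\le C2^{b+k},\qquad\sigma=C2^{-br-ks},\qquad d=C(k+1)2^b. \tag{A.7}
$$
By (A.6) and convexity, each $u\in\mathcal U$ can be written as
$$
u=\Psi(0)+\sum_{b,k\ge0}u_{bk},\qquad u_{bk}\in\mathrm{conv}(\mathcal T_{bk}).
$$
The series converges absolutely in $L_p$, and hence almost surely. Fix one such representation for each $u$.

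**Step 2: pairs with $2^{b+\lambda k}\le m$.** For each such pair, split $\mathrm{conv}(\mathcal T_{bk})$ into sets of $L_2$ diameter at most $m^{-r}$. Place $u$ and $u'$ in the same cell if $u_{bk}$ and $u'_{bk}$ lie in the same set for all these pairs.

Put $t_b=m2^{-b}$, so that $2^k\le t_b^{1/\lambda}$ and $\sigma m^r\le Ct_b^r$. The logarithm of the number of cells is at most
$$
C\sum_{2^{b+\lambda k}\le m}2^{b+k}\log(2t_b)\le Cm\sum_{b:\,t_b\ge1}t_b^{1/\lambda-1}\log(2t_b)\le Cm,
$$
because $\lambda>1$. By Lemma 3(a), these pairs contribute at most
$$
C\sqrt n\,m^{-r}\sum_{2^{b+\lambda k}\le m}2^{(b+k)/2}
\le C\sqrt n\,m^{1/2-r}\sum_{b:\,t_b\ge1}t_b^{(1/\lambda-1)/2}\le C\sqrt n\,m^{1/2-r}
$$
to $\Gamma_n(\mathcal D)$.

**Step 3: the other pairs.** Each of them contributes at most $2\Gamma_n(\mathcal T_{bk})$. For $2^b>m$, Lemma 3(a) and $s>1/2$ bound the total by
$$
C\sqrt n\sum_{2^b>m}\sum_{k\ge0}2^{-b(r-1/2)-k(s-1/2)}\le C\sqrt n\,m^{1/2-r}.
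$$
For $2^b\le m<2^{b+\lambda k}$, use Lemma 3(b). Summing first over $b$ with $2^b>m2^{-\lambda k}$, and using $s>\lambda(r-1/2)$, we get
$$
\sum\sigma\sqrt{nd}\le C\sqrt n\sum_{k\ge0}\sqrt{k+1}\,2^{-ks}(m2^{-\lambda k})^{1/2-r}\le C\sqrt n\,m^{1/2-r}.
$$
These pairs satisfy $2^b\le m$ and $2^{b+k}>m^{1/\lambda}$. Therefore
$$
\sum\sigma d\sqrt D\,n^{1/p}\le Cn^{1/p}m\sum_{2^{b+k}>m^{1/\lambda}}(k+1)2^{-(b+k)(s-1/2)}\le Cn^{1/p}m^{1-\tau}.
$$
This proves the second bound in (A.5).

**Step 4: refinement.** Suppose that $u_1,\dots,u_M$ lie in one cell and are more than $m^{-r}/2$ apart in $L_2$. As $n\to\infty$, the vector with coordinates $n^{-1/2}\sum_i\gamma_i(u_l-u_1)(O_i)$ converges in law to a Gaussian vector $(\xi_l)$ with $\|\xi_l-\xi_{l'}\|_2=\|u_l-u_{l'}\|_2$. The cells do not depend on $n$, and $p>2$. Hence Fatou's lemma and the bound just proved give $E\max_l|\xi_l|\le Cm^{1/2-r}$.

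Sudakov's minoration now gives $m^{-r}\sqrt{\log M}\le Cm^{1/2-r}$, that is, $\log M\le Cm$. A maximal separated set therefore splits each cell into at most $e^{Cm}$ cells of diameter at most $m^{-r}$. This refinement only shrinks $\mathcal D$, so both bounds in (A.5) hold. ∎

The last lemma is a form of Assouad's lemma (Tsybakov (2009)). Let $d_H$ denote the Hamming distance.

**Lemma 5.** *Let $\{f_\sigma:\sigma\in\{-1,1\}^d\}$ satisfy $H^2(f_\sigma,f_{\sigma'})\ge a\,d_H(\sigma,\sigma')$. Suppose that $H^2(f_\sigma,f_{\sigma'})\le\delta_k$ whenever $\sigma$ and $\sigma'$ differ only in coordinate $k$, and that $d^{-1}\sum_k\delta_k\le1/(4n)$. Then every estimator satisfies $\max_\sigma E_\sigma H^2(\hat f,f_\sigma)\ge ad/16$.*

*Proof.* Let $f_{\hat\sigma}$ be a member of the family nearest to $\hat f$. Then $H^2(\hat f,f_\sigma)\ge a\,d_H(\hat\sigma,\sigma)/4$. Changing coordinate $k$ changes the law of the sample by at most $\sqrt{n\delta_k}$ in total variation. For uniformly distributed $\sigma$, it follows that $Ed_H(\hat\sigma,\sigma)\ge\sum_k(1-\sqrt{n\delta_k})/2\ge d/4$. ∎

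### A.2. Proof of Theorem 1

Let $\psi(t)=\int\{\sqrt{f_0(y-t)}-\sqrt{f_0(y)}\}^2dy$. By B1, $\int(f_0')^2/f_0<\infty$, so $\psi(t)\le Ct^2$. By Plancherel's identity, $\psi(t)=2\int(1-\cos\omega t)w(\omega)d\omega$ for a probability density $w$. Thus $\psi$ is continuous, is positive for $t\ne0$, and tends to $2$ at infinity. Fatou's lemma gives $\liminf_{t\to0}\psi(t)/t^2>0$. Hence $\psi(t)\ge c\min(t^2,1)$. By A2 and the Paley–Zygmund inequality, $E\psi(\eta_g)\asymp E\eta_g^2$ uniformly over $g\in2B$.

Let $f_\sigma(y|X)=f_0(y-d^{-1/2}\sum_{j\le d}\sigma_jZ_{d+j})$, which belongs to $\mathcal M_1$. Then $H^2(f_\sigma,f_{\sigma'})\asymp d^{-2r-1}d_H(\sigma,\sigma')$. Lemma 5 applies with $d=\lceil Cn^{1/(2r+1)}\rceil$ and $C$ large, and gives the bound $cd^{-2r}$. ∎

### A.3. Proof of Theorem 2

Put $m=n^{1/(2r+1)}$. Then $nm^{-2r}=\sqrt n\,m^{1/2-r}=m$ and $n^{1/p}\le m^\tau$.

**Step 1: reduction to finitely many cells.** Finitely supported measures with rational weights and atoms in a countable dense subset of $B$ are weakly dense among the probability measures on $B$. Weak convergence of $G$ implies pointwise convergence of $f_G$, and hence Hellinger convergence by Scheffé's lemma. We may therefore restrict the supremum defining $T_n$ to this countable family.

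Assign each atom to one of the sets $g_a+\mathcal A$ in Lemma 1. This gives
$$
f(Y|X)=W^{-1}\sum_{a=1}^Nw_af_0(Y-\eta_{g_a})\,u_a, \tag{A.8}
$$
where $w$ is a probability vector and $u_a$ is a convex combination of functions $\Psi_a(\eta_h)$, $h\in\mathcal A$. If $w_a=0$, take $u_a=\Psi_a(0)$. Let $\mathcal U_a$ be the countable set of all $u_a$ that arise. By (A.3), $1\le u_a\le W^2$.

Replace $w_a$ by $\lceil nw_a\rceil/\sum_{a'}\lceil nw_{a'}\rceil$, and call the resulting density $\tilde f$. Then $f\le(1+N/n)\tilde f$. It follows that $\ell_n(f)\le\ell_n(\tilde f)+N$ and $H^2(f,\tilde f)\le E\int|f-\tilde f|\le2N/n$. If $\widetilde{\mathcal M}$ is the family of these densities, each with a fixed representation (A.8), then
$$
T_n\le2N+\sup_{f\in\widetilde{\mathcal M}}\Big\{\ell_n(f)-\ell_n(f^*)+\frac n{24}H^2(f,f^*)\Big\}. \tag{A.9}
$$

Partition each $\mathcal U_a$ by Lemma 4, and let $\mathcal D_a$ be its set of differences. Then
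$$
n\sup_{v\in\mathcal D_a}Pv^2\le m,\qquad\Gamma_n(\mathcal D_a)\le Cm. \tag{A.10}
$$
Place two members of $\widetilde{\mathcal M}$ in the same cell if their weights agree and, for every $a$, their functions $u_a$ share a cell of $\mathcal U_a$. The number $M$ of cells satisfies $\log M\le N\log(n+1)+CNm\le Cm$.

**Step 2: cell representatives.** Following van de Geer (2000), we average with the true density. Put
$$
\zeta_f=\log\frac{f+f^*}{2f^*},\qquad D(f)=-P\zeta_f .
$$
Then $\log(f/f^*)\le2\zeta_f$, $\zeta_f\ge-\log2$, and $Pe^{\zeta_f}=1$. For $x\ge2^{-1/2}$,
$$
(x-1)^2\le x^2-1-2\log x\le3(x-1)^2 .
$$
Apply this with $x=e^{\zeta_f/2}$, and use $|\sqrt f-\sqrt{f^*}|\le4|\sqrt{(f+f^*)/2}-\sqrt{f^*}|$. We obtain
$$
D(f)\ge\frac{H^2(f,f^*)}{16},\qquad Pe^{\zeta_f/2}\le1-\frac{D(f)}6. \tag{A.11}
$$

In each cell, choose a representative at which $D$ is within $1/n$ of its infimum over the cell. Let $f^\circ$ be the representative of the cell of $f$, and put $d_f=\zeta_f-\zeta_{f^\circ}$. Then
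$$
\sum_i\zeta_f(O_i)+\frac n3D(f)
=\sum_i\zeta_{f^\circ}(O_i)+\frac n3D(f^\circ)+\sum_i\{d_f(O_i)-Pd_f\}-\frac{2n}3\{D(f)-D(f^\circ)\}.
$$
By (A.9) and (A.11),
$$
T_n\le2(N+1+T'+T''), \tag{A.12}
$$
where
$$
T'=\max_{f^\circ}\Big\{\sum_i\zeta_{f^\circ}(O_i)+\frac n3D(f^\circ)\Big\},\qquad
T''=\sup_{f\in\widetilde{\mathcal M}}\Big|\sum_i\{d_f(O_i)-Pd_f\}\Big| .
$$
The second bound in (A.11) gives $Ee^{T'/2}\le M$. Hence
$$
ET'\le2\log M,\qquad P(T'>2\log M+4\log n)\le n^{-2}. \tag{A.13}
$$

**Step 3: fluctuations within cells.** Let $f_1$ and $f_2$ lie in one cell, with functions $u_{1a}$ and $u_{2a}$ in (A.8). Their weights agree, and these functions are at least one. Therefore
$$
|\zeta_{f_1}-\zeta_{f_2}|\le|\log(f_1/f_2)|\le\max_a|\log(u_{1a}/u_{2a})|\le\max_a|u_{1a}-u_{2a}|\le W^2. \tag{A.14}
$$

Let $\chi(t)=\min(t^2,|t|)$, which is $2$-Lipschitz and increasing in $|t|$. Put $Q=\sup_f\sum_i\chi(d_f(O_i))$. By (A.14), symmetrization, contraction, and (A.10),
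$$
EQ\le\sum_aE\sup_{v\in\mathcal D_a}\sum_i\chi(v(O_i))\le\sum_a\{m+C\Gamma_n(\mathcal D_a)\}\le Cm .
$$
Also, $nP\chi(d_f)\le nPd_f^2\le Nm$.

Let $\bar d_f=\max\{-1,\min(d_f,1)\}$. Both $|d_f-\bar d_f|$ and $\bar d_f^{\,2}$ are at most $\chi(d_f)$. Symmetrization gives
$$
ET''\le Cm+CE\sup_f\Big|\sum_i\gamma_i\bar d_f(O_i)\Big| . \tag{A.15}
$$

Condition on the data, and let $S_l$ be the last supremum restricted to cell $l$. The process vanishes at the representative, so its expected absolute supremum is at most twice its expected supremum. By (A.14), its increments are dominated in variance by those of $\sum_{a,i}\gamma_{ai}u_a(O_i)$, where the $\gamma_{ai}$ are independent standard normal variables. The Sudakov–Fernique inequality yields, for every $l$,
$$
E_\gamma S_l\le2\sum_aE_\gamma\sup_{v\in\mathcal D_a}\Big|\sum_i\gamma_iv(O_i)\Big| .
$$
Each $S_l$ is a $\sqrt Q$-Lipschitz function of $\gamma$. By Gaussian concentration, $E_\gamma\max_lS_l\le\max_lE_\gamma S_l+\sqrt{2Q\log M}$. Taking expectations gives
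$$
E\max_lS_l\le2\sum_a\Gamma_n(\mathcal D_a)+\sqrt{2\,EQ\,\log M}\le Cm. \tag{A.16}
$$
Thus $ET''\le Cm$. Together with (A.12) and (A.13), this proves the first bound in (2.2).

**Step 4: the deviation bound.** We use the Fuk–Nagaev inequality of Einmahl and Li (2008, Section 3). For independent centered vectors $\xi_i$ in a separable Banach space, $p>2$, and $t>0$, it gives
$$
P\Big(\Big\|\sum_i\xi_i\Big\|\ge2E\Big\|\sum_i\xi_i\Big\|+t\Big)\le e^{-t^2/(3\Lambda)}+C_pt^{-p}\sum_iE\|\xi_i\|^p .
$$
Here $\Lambda$ is the supremum of $\sum_iE\phi(\xi_i)^2$ over linear functionals $\phi$ of norm at most one.

Apply this to finite subfamilies of $\{d_f-Pd_f\}$ with the maximum norm, and pass to the increasing limit. We have $\Lambda\le Nm$, and $E\|\xi_i\|^p\le C$ by (A.14). Taking $t=m$ and using $p\ge3(2r+1)$, we get
$$
P(T''>2ET''+m)\le e^{-m/(3N)}+Cnm^{-p}\le Cn^{-2}.
$$
With (A.12) and (A.13), this proves the second bound in (2.2).

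Finally, (2.3) implies $nH^2(\hat f,f^*)/48\le T_n+m$, which gives the risk bound. ∎

### A.4. Proof of Theorem 3

**Part (a).** Repeat Steps 1–3 of Section A.3 with each $\mathcal U_a$ left as a single cell. Then $\log M\le C\log n$, and Lemmas 2 and 4 are not needed. By (A.3), $|\Psi_a(\eta_h)-\Psi_a(\eta_{h'})|\le CW^2|\eta_h-\eta_{h'}|$ on $\mathcal A$. Convexity and the Sudakov–Fernique inequality give
$$
\Gamma_n(\mathcal D_a)\le C\,\Gamma_n(\{W^2\eta_h:h\in2B\})\le C\{nE(W^4|Z|^2)\}^{1/2}\le C\sqrt n .
$$
In Step 3, symmetrize $d_f$ itself, without truncation. By (A.14), the first inequality in (A.16) then holds with $\sum_iW(O_i)^4$ in place of $Q$. Hence $ET_n\le C\sqrt{n\log n}$. The claim follows because $n^{1/(2r+1)}\le\sqrt n$.

**Part (b).** Put $S=V^{1/\alpha-1/2}$. Since $\|S\|_l\le Cl^{1/\alpha-1/2}$ and $C_X=E(S^2)C_{X_0}$, the predictor satisfies A1 and A2. Given $S$, the $Z_j$ are independent $N(0,S^2v_j)$ variables, with $v_j\asymp j^{-2r}$.

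Choose $J$ so that $M=2^J$ lies in $(\sqrt n/2,\sqrt n]$. Consider the $M$ points $g\in\{0,J^{-1/2}\}^J\subset B$, and write $f_g(y|X)=f_0(y-\eta_g)$. The density $f_0$ is bounded, so Plancherel's identity gives the Gram matrix
$$
\Sigma_{gg'}=E\int f_gf_{g'}\,dy
=\frac1{2\pi}E\int|\phi_0(\omega)|^2\prod_{j\le J}\exp\Big\{-\frac{\omega^2S^2v_j(g_j-g_j')^2}2\Big\}d\omega .
$$
For fixed $(\omega,S)$, the product defines a Kronecker product of $2\times2$ positive semidefinite matrices. Its least eigenvalue is
$$
\prod_{j\le J}\big[1-\exp\{-\omega^2S^2v_j/(2J)\}\big]. \tag{A.17}
$$

Since $r<\mu$, there is $\theta\in(0,1)$ with $\theta(\mu+1/2)>r+1/2$. Restrict the integral to $V\ge J^\theta$ and $J^{\theta/\nu}\le\omega\le J^{\theta/\nu}+1$. There $\omega S\ge J^{\theta(\mu+1/2)}$, so $\min_{j\le J}\omega^2S^2v_j/J$ grows at least as a positive power of $J$. Thus (A.17) is at least $1/2$ for large $n$. By (2.5) and $P(V\ge J^\theta)=e^{-J^\theta}$, the least eigenvalue of $\Sigma$ satisfies
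$$
\lambda_{\min}\ge\exp(-CJ^\theta)=n^{-o(1)}.
$$

Arrange the points in pairs $(g_k,g_k')$, $k\le M/2$, and let $\bar f=M^{-1}\sum_gf_g$. For a constant $t\in(0,1/2]$ and $\sigma\in\{-1,1\}^{M/2}$, define
$$
f_\sigma=\bar f+\frac tM\sum_k\sigma_k(f_{g_k}-f_{g_k'}).
$$
Then $f_\sigma\in\mathcal M_M\subset\mathcal M_q$ and $\bar f/2\le f_\sigma\le\sup f_0$. Consequently,
$$
H^2(f_\sigma,f_{\sigma'})\ge\frac{E\int(f_\sigma-f_{\sigma'})^2dy}{4\sup f_0}\ge\frac{c\lambda_{\min}t^2}{M^2}\,d_H(\sigma,\sigma').
$$
If $\sigma$ and $\sigma'$ differ only in coordinate $k$, then, with $0/0=0$,
$$
H^2(f_\sigma,f_{\sigma'})\le\delta_k:=\frac{4t^2}{M^2}E\int\frac{f_{g_k}^2+f_{g_k'}^2}{\bar f}\,dy .
$$
Now $\sum_gf_g^2\le M\bar f\max_gf_g$. Since $|\eta_g|\le|Z|$, we also have $\int\max_gf_g\,dy\le1+2|Z|\int|f_0'|$. The average of the $\delta_k$ is therefore at most $Ct^2/M^2$, which is below $1/(4n)$ for a small constant $t$. Lemma 5 gives the lower bound $c\lambda_{\min}/M\ge n^{-1/2-o(1)}$. ∎

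### A.5. Proof of Theorem 4

Write $L_n(q)=\sup_{f\in\mathcal M_q}\ell_n(f)$. By Carathéodory's theorem, $L_n(q)$ is constant for $q\ge n+1$, so $\hat q_n$ exists. By (2.2) and the Borel–Cantelli lemma, almost surely $T_n\le C_*n^{1/(2r+1)}$ for all large $n$. Also, $L_n(q^*)\ge\ell_n(f^*)$ almost surely. For all large $n$, and simultaneously for all $q>q^*$, it follows that
$$
L_n(q)-L_n(q^*)\le C_*n^{1/(2r+1)}<\mathrm{pen}_n(q^*+1)-\mathrm{pen}_n(q^*)\le\mathrm{pen}_n(q)-\mathrm{pen}_n(q^*).
$$
Thus $\hat q_n\le q^*$ eventually.

Now fix $q<q^*$. The ball $B$ is weakly sequentially compact, and $Z\in\ell_2$ almost surely. Every sequence in $\mathcal M_q$ therefore has a subsequence converging pointwise to a member of $\mathcal M_q$. By Scheffé's lemma, it also converges in $H$. The minimality of $q^*$ then gives $\delta_q:=\inf_{f\in\mathcal M_q}H^2(f,f^*)>0$. For all large $n$,
$$
L_n(q)-L_n(q^*)\le C_*n^{1/(2r+1)}-\frac{n\delta_q}{48}<-\mathrm{pen}_n(q^*).
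$$
There are finitely many such $q$, so $\hat q_n\ge q^*$ eventually. ∎

## References

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *Journal of the American Statistical Association* **107**, 1201–1216.

Carl, B., Kyrezi, I. and Pajor, A. (1999). Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society* **60**, 871–896.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* **162**, 47–70.

Cohen, A. and DeVore, R. (2016). Kolmogorov widths under holomorphic mappings. *IMA Journal of Numerical Analysis* **36**, 1–12.

Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *The Annals of Statistics* **51**, 62–95.

Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. *Transactions of the American Mathematical Society* **360**, 6677–6693.

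Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory* **59**, 1115–1128.

Gassiat, E. and van Handel, R. (2014). The local geometry of finite mixtures. *Transactions of the American Mathematical Society* **366**, 1047–1072.

Jiang, H. and Guntuboyina, A. (2021). A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica* **63**, 207–212.

Li, Y. and Zhang, G. (2026). Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.

McLachlan, G. and Peel, D. (2000). *Finite Mixture Models*. Wiley.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

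Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

Wang, X., Liu, L. Y.-F. and Zhu, H. (2023). Functional finite mixture regression models. *Statistica Sinica* **33**, 2087–2115.

Yao, F., Fu, Y. and Lee, T. C. M. (2011). Functional mixture regression. *Biostatistics* **12**, 341–353.
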